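# A Critical Speed for Holding a Dubins Car in a Union of Moving Circular Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the escape of a Dubins car from a planar region formed by equal discs, each carried by a slower pursuer. The pursuers turn instantaneously, choose their initial positions, and know the car's current position and heading. We show that the number of pursuers needed to prevent escape until time $T$ has a sharp transition in the pursuer-to-car speed ratio $\mu$. Above a critical ratio $\mu_*$ this number is of order $T$, as it would be if the car could only drive straight. Below $\mu_*$ it is at least of order $T^{1+\delta}$ for some $\delta>0$. The critical ratio does not depend on the turn rate or the disc radius, and it satisfies $1/\sqrt2\le\mu_*\le 1-5\cdot10^{-6}$. Its exact value, and the behaviour at $\mu_*$, are not determined.

## 1. Introduction

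A vehicle that is being watched by mobile sensors must leave a region that moves to keep it inside. Molloy and Shames (2022) solved the underlying static problem for the car of Dubins (1957): the quickest way out of a fixed disc is to turn away from its centre. They proposed non-circular regions, and regions that move to prevent escape, as the next problems. A team of sensors raises both at once, since its footprint is a union of discs that changes shape in response to the car.

Games with one moving disc go back at least to Lewin and Breakwell (1975), whose pursuer is turn-limited and whose evader is agile. Braun et al. (2025) solved the game in which the evader is a Dubins car and the pursuer is agile. With two pursuers, Braun et al. (2026) obtained partial solutions for the Dubins evader, and Rubio and Ruiz (2026) found the value for an agile evader. A faster evader eventually escapes from any finite team. These results leave open how large a team must be to delay escape for a given time.

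The closest work on large teams is combinatorial. In the covering game of Bollobás and Leader, cops must occupy the vertex of a twice-as-fast robber after every move. Gillott (2025) proved that $n^{1.999}$ cops suffice on the $n\times n$ grid, and also gave power-law lower bounds. Power laws are natural here, because the team must guard against a change of course at every length scale. The evader also has an advantage at every speed ratio below one: Chernous'ko (1976) showed that it can avoid contact with any finite number of slower point pursuers while staying close to a given line.

Our main contribution is to show that the cost of guarding against all changes of course drops to a constant factor at a speed ratio $\mu_*$ strictly between zero and one. The transition is sharp, in that growth such as $T\log T$ can occur at no ratio other than $\mu_*$. The proof has three parts:

- A lower bound for $\mu<1/\sqrt2$, based on the threat of a right-angle turn.
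- An explicit formation for $\mu\ge1-5\cdot10^{-6}$, whose size is optimal up to an absolute constant.
- A rescaling and rounding argument, which turns growth $T^{1+o(1)}$ at one speed into growth $O(T)$ at every higher speed.

The formation builds on classical constant-bearing pursuit, and the rounding uses the theorem of Birkhoff (1946). We know of no earlier linear bound or critical speed for this game.

Section 2 formulates the game, and Section 3 establishes the transition. Section 4 interprets it geometrically and gives a subquadratic bound for every positive speed ratio. Section 5 treats permanent surveillance in a bounded arena, and Section 6 concludes.

## 2. Problem Formulation

We measure time so that the car has unit speed. Its position $E(t)\in\mathbb R^2$ and heading vector $e=(\cos\theta,\sin\theta)$ obey

$$\dot E(t)=e(t),\qquad \dot\theta(t)=-\omega u(t),$$

where $\omega>0$ is the maximum turn rate and the control $u$ is measurable with values in $[-1,1]$. Pursuers $P_1,\dots,P_N$ move with speed at most $\mu\in(0,1)$ and are allowed to coincide. For a radius $\rho>0$, the *escape region* is

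$$\Omega(t)\triangleq\bigcup_{i=1}^N\{p\in\mathbb R^2:|p-P_i(t)|\le\rho\}.$$

A *strategy* assigns $\mu$-Lipschitz pursuer trajectories to each control $u$. It must be nonanticipative: controls that agree up to time $t$ produce trajectories that agree up to time $t$. The initial positions are part of the strategy and may depend on the car's initial state. The strategy *holds* the car on a time interval if $E(t)\in\Omega(t)$ throughout that interval, for every control.

Our problem is to determine the growth of

$$N_\mu(T)\triangleq\min\{N:\text{some strategy with $N$ pursuers holds the car on }[0,T]\}.$$

This number depends on $\rho$ and $\omega$, but by symmetry it does not depend on the car's initial state. It is nondecreasing in $T$ and nonincreasing in $\mu$. Covering the disc of radius $T$ with stationary pursuers gives $N_\mu(T)=O((1+T/\rho)^2)$.

By the *relative position* of a pursuer we mean $P-E$, taken in axes that do not rotate.

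## 3. Solution of the Game

In this section, we bound $N_\mu(T)$ for slow and for fast pursuers, and then show that the two regimes meet at a single speed ratio.

### 3.1 Slow Pursuers

We begin with the cost of a straight path.

**Lemma 1.** *Suppose that the car drives straight during an interval of length $L$. The times in this interval at which a given pursuer is within distance $r$ of the car lie in an interval of length $2r/(1-\mu)$. If the car is held throughout, at least $(1-\mu)L/(2\rho)$ pursuers come within distance $\rho$ of it.*

**Proof.** The quantity $\langle E-P,e\rangle$ increases at rate at least $1-\mu$, which gives the first statement. The second follows by taking $r=\rho$. ∎

Slow pursuers that serve the car's current course cannot also be ready for a perpendicular one. The next lemma compounds this loss over many scales.

**Lemma 2.** *If $\mu<1/\sqrt2$, there are $c,\delta>0$ such that $N_\mu(T)\ge cT^{1+\delta}$ for all $T>0$.*

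**Proof.** Fix a strategy that holds the car on $[0,T]$. Set $\Lambda=6/(1/\sqrt2-\mu)>8.4$ and $\ell_0=\max\{\rho,1/\omega\}$.

Let $\ell_0\le\ell\le T/\Lambda$. Consider any control, and any interval $[a,b]\subset[0,T]$ of length at least $\Lambda\ell$ on which it vanishes. Count the pursuers that come within distance $\ell$ of the car during $[a,b]$, and divide by $b-a$. Let $F(\ell)$ be the infimum of these ratios. Lemma 1 gives $F(\ell_0)\ge(1-\mu)/(2\rho)$. We claim that

$$F(5\Lambda\ell)\ge\tfrac{41}{40}F(\ell)\qquad\text{whenever }5\Lambda^2\ell\le T.\tag{1}$$

Put $D=\Lambda\ell$, and take a control that vanishes on $[a,b]$, where $b-a\ge5\Lambda D\ge42D$. The set $\mathcal A$ of pursuers that come within $\ell$ of the car during $[a,b]$ has size at least $F(\ell)(b-a)$.

Fix $t\in[a,b-3D]$, and choose coordinates with $E(t)=0$ and $e(t)=(1,0)$. Consider the alternative control that is unchanged until time $t$, then makes a full-rate quarter turn to the left, and then goes straight. At time $t+\pi/(2\omega)+s$ it places the car at $(1/\omega,1/\omega+s)$. Under this control, a set $\mathcal B_t$ of at least $F(\ell)D$ pursuers comes within $\ell$ of the car while $s\in[D,2D]$.

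The position $z$ of such a pursuer at time $t$ is the same under both controls. Since $1/\omega\le\ell$, it satisfies

$$|z-(0,s)|\le\mu s+4\ell\qquad\text{for some }s\in[D,2D].\tag{2}$$

If this pursuer also belonged to $\mathcal A$, then $|z-(s',0)|\le\mu|s'|+\ell$ for some real $s'$. Hence

$$\frac{s+|s'|}{\sqrt2}\le\sqrt{s^2+s'^2}\le\mu(s+|s'|)+5\ell .$$

This is impossible because $(1/\sqrt2-\mu)s\ge6\ell$. Thus $\mathcal B_t$ is disjoint from $\mathcal A$.

By (2), all members of $\mathcal B_t$ are within $5D$ of the car at time $t$. Since $10D/(1-\mu)<35D$, Lemma 1 shows that the sets $\mathcal B_a,\mathcal B_{a+35D},\mathcal B_{a+70D},\dots$ are pairwise disjoint. There are at least $(b-a-3D)/(35D)\ge(b-a)/(40D)$ of them. Adding their sizes to that of $\mathcal A$ proves (1).

Iterating (1) and considering $u\equiv0$ gives $N_\mu(T)\ge(41/40)^k(1-\mu)T/(2\rho)$ whenever $\Lambda(5\Lambda)^k\ell_0\le T$. As $N_\mu(T)\ge1$ always, the lemma follows with $\delta=\log(41/40)/\log(5\Lambda)$. ∎

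### 3.2 Fast Pursuers

Throughout this subsection, let

$$\varepsilon\triangleq1-\mu\le5\cdot10^{-6},\qquad b\triangleq\rho/700,\qquad g_0\triangleq b/\varepsilon .$$

We arrange the pursuers in three straight rows through the car. A row falls behind only when the car drives across it, and it recovers quickly afterwards. On the rare occasions when two rows are behind, the team assembles a smaller copy of itself.

Fix unit vectors $w_1,w_2,w_3$ at angles $0,\pi/3,2\pi/3$. For any heading, at most one of them has $|\langle w_i,e\rangle|<1/2$. Divide time into periods of length $1/(10\omega)$. At the start of each period, declare *idle* one index that minimizes $|\langle w_i,e\rangle|$, and declare the other two *active*.

Each active index then has a *forward vector* $f\in\{w_i,-w_i\}$ with $\langle f,e\rangle\ge2/5$ throughout the period. Consequently,

$$|e-sf|\le\sqrt{1-\tfrac45s+s^2}\le1-\tfrac s5\qquad\text{for }0\le s\le\tfrac25.\tag{3}$$

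Each pursuer is assigned a target relative position, called its *slot*. Its *error* is the distance between its relative position and its slot. We use three modes of motion.

| Mode | Pursuer velocity | Slot velocity | Error |
|---|---|---|---|
| drift | $\mu e$ | $0$ | grows at rate at most $\varepsilon$ |
| repair | $e-\frac25f+c$ | $-\frac25f$ | falls at rate $\frac1{15}$ until it is zero |
| cruise | $e-5\varepsilon f$ | $-5\varepsilon f$ | constant |

Here $c$ has length $1/15$ and points towards the slot, with $c=0$ when the error is zero. By (3), all three pursuer velocities have length at most $\mu$.

For $\tau\ge g_0$, the *$\tau$-formation* has a row of slots $jbw_i$, with $j$ an integer and $|j|\le\lceil30\varepsilon\tau/b\rceil$, for each $i=1,2,3$. These slots lie within $31\varepsilon\tau$ of the origin, and their number satisfies

$$M(\tau)\le190\,\varepsilon\tau/b.\tag{4}$$

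**Lemma 3.** *Let $\tau\ge g_0$, and assign $M(\tau)$ pursuers to the slots of the $\tau$-formation. If their initial errors are at most $\varepsilon\tau$, they can hold the car on $[75\varepsilon\tau,\tau]$. If their initial errors are zero, they can hold it on $[0,\tau]$.*

**Proof.** We use induction on $\lfloor\log_2(\tau/g_0)\rfloor$.

*Step 1: the rows.* Row $i$ carries a *tolerance* $d_i$, which bounds the errors of its pursuers. Initially $d_i=\varepsilon\tau$ in the first case of the lemma, and $d_i=0$ in the second. The rows move as follows:

- An idle row drifts, and $\dot d_i=\varepsilon$.
- An active row with $d_i>0$ repairs, and $\dot d_i=-1/15$.
- An active row with $d_i=0$ cruises, and $\dot d_i=0$.

Each active row uses its own forward vector, so its slots slide along the line $\mathbb Rw_i$.

An *alarm* is a maximal time interval on which at least two tolerances are positive. No action is taken in an alarm containing time zero. At the left endpoint of any other alarm, two tolerances vanish, and we call two such rows its *donors*.

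Whenever such an alarm is still in progress at an age $g\in\{g_0,2g_0,4g_0,\dots\}$, we make a *withdrawal*. Put $L=8000\varepsilon g$. From each of the four half-lines of the donors, remove the block of pursuers in the first $M(3g)$ slots at distance at least $L$ from the origin. Close each gap by moving the slots beyond it inwards by $M(3g)b\le600\varepsilon g$, and add $600\varepsilon g$ to the tolerance of each donor.

Thus the slots of each row always have spacing $b$, and its errors are always at most $d_i$. The tolerances are piecewise linear with finitely many pieces, and they are determined by the heading history alone.

*Step 2: the rows are long enough.* Let $A$ be the total length of the alarms in $[0,\tau]$. The withdrawal ages within one alarm sum to at most twice its length. Withdrawals therefore add at most $1200\varepsilon A$ to any one tolerance, and at most $2400\varepsilon A$ to their sum.

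The sum of the tolerances starts at no more than $3\varepsilon\tau$, and drifting adds $\varepsilon\tau$ to it. During an alarm, some row is repairing. Hence $A/15\le4\varepsilon\tau+2400\varepsilon A$, which gives

$$A\le75\varepsilon\tau,\qquad 1200\varepsilon A\le\varepsilon\tau/2.\tag{5}$$

Each row therefore repairs for a total time of at most $15(\varepsilon\tau+\varepsilon\tau+\varepsilon\tau/2)$, during which it slides by at most $15\varepsilon\tau$. It slides by at most $5\varepsilon\tau$ while cruising. Withdrawals shorten each of its ends by at most $\varepsilon\tau/2$.

It follows that every row always extends at least $9\varepsilon\tau$ on both sides of the origin. A withdrawal requires only $L+600\varepsilon g\le8600\varepsilon A<4\varepsilon\tau$, so all withdrawals are possible. Moreover, every row always has a slot within $b/2$ of the origin.

The car is therefore held outside alarms. An alarm containing time zero ends by time $75\varepsilon\tau$, and there is no such alarm if the initial tolerances are zero. In any other alarm, the donors have tolerance at most $602\varepsilon g_0=602b$ before age $2g_0$, so they hold the car until then. It remains to show that the pursuers withdrawn at age $g$ can hold the car from age $2g$ to age $4g$.

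*Step 3: assembling a smaller formation.* Consider the block withdrawn from the half-line with unit direction $w$. Assign its pursuers the new slots $p+Lw$, where $p$ ranges over the slots of the $3g$-formation. Just before the withdrawal, the donors' tolerances were at most $601\varepsilon g$. The new errors are thus at most

$$(601+600+93)\varepsilon g<L/6 .$$

Let the block repair whenever $w$ is a forward vector, and drift otherwise. At every instant at least one donor index is active, so at least one of the four blocks is repairing. Within time $10L\le0.4g$, some block accumulates a repair time of $5L/2$.

At that instant, its slots are exactly those of the $3g$-formation. Each of its errors has either reached zero at some time, or has been reduced by a total of $L/6$ in repair mode. In both cases the error is now at most $10\varepsilon L\le\varepsilon g$.

By (5), we have $g_0\le3g\le225\varepsilon\tau<\tau/2$. In particular, no withdrawal occurs when $\tau<2g_0$, which settles the base case. Otherwise the induction hypothesis applies to this block. It holds the car from age at most $1.4g+225\varepsilon g<2g$ until age at least $4g$, as required. ∎

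### 3.3 Divisible Teams

To connect the two regimes, we temporarily allow pursuers to be divided. A *cloud* of mass $W$ and speed $\mu$ is a nonanticipative family of $\mu$-Lipschitz trajectories $P_x$, indexed measurably by $x\in[0,W]$. The mass of a set of members is its Lebesgue measure. A cloud holds the car with radius $\rho$ if the members within distance $\rho$ of the car always have mass at least one.

We call $\gamma\ge1$ a *cloud exponent* for $\mu$ if there is a constant $C_0$ with the following property. For all $\rho,\omega,T>0$, some cloud of speed $\mu$ and mass at most $C_0(1+T/\rho)^\gamma$ holds the car with radius $\rho$ on $[0,T]$.

The next lemma is a rescaling argument in the spirit of Fekete's lemma. It shows that clouds attain the growth exponent with no lower-order factor.

**Lemma 4.** *For any fixed $\rho$ and $\omega$, the number*

$$\gamma=\liminf_{T\to\infty}\frac{\log N_\mu(T)}{\log T}\in[1,2]\tag{6}$$

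*is a cloud exponent for $\mu$.*

**Proof.** Given $\rho',\omega',T'>0$, put $H=1+T'/\rho'$ and $\lambda=4H$. There are arbitrarily large $S$ with

$$N_\mu(\lambda S)\le2\lambda^\gamma N_\mu(S).$$

Otherwise, iteration and monotonicity would make the limit inferior in (6) at least $\gamma+\log2/\log\lambda$. Choose such an $S$ with $S\ge\rho$ and $3S\omega\ge\rho'\omega'$.

Take $N_\mu(\lambda S)$ pursuers that hold the car on $[0,\lambda S]$. Fix any control up to a time $t\le(\lambda-1)S$. Pursuers farther than $3S$ from $E(t)$ cannot come within $\rho$ of the car during $[t,t+S]$. The others therefore hold the car for time $S$ against every continuation of the control, so there are at least $N_\mu(S)$ of them.

Give each pursuer mass $1/N_\mu(S)$. The resulting cloud has mass at most $2\lambda^\gamma\le32H^\gamma$, and it holds the car with radius $3S$ for time $3HS$. Now scale space and time by $\rho'/(3S)$. The radius becomes $\rho'$, the duration is at least $T'$, and the turn rate is at least $\omega'$. ∎

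We now return to indivisible pursuers. The price is an arbitrarily small increase in speed and a constant factor in number.

**Lemma 5.** *Let $\gamma$ be a cloud exponent for $\mu$, and let $\mu<\mu'<1$. Then there is a constant $C$ such that $N_{\mu'}(T)\le C(1+T/\rho)^\gamma$ for all $\rho,\omega,T>0$.*

**Proof.** By scaling, it suffices to hold the car with radius $9$ on $[0,H]$, for $H\ge1$, using $O(H^\gamma)$ pursuers, uniformly in $\omega$. We repeatedly group a cloud into bundles of unit mass, and let one pursuer follow each chain of bundles. Set

$$n=\lceil22/(\mu'-\mu)\rceil,\qquad K=100n^2,\qquad\sigma=1/(6Kn).$$

Write $z_x=P_x-E$, which is $2$-Lipschitz in time. Let $\mathbb D_R$ be the closed disc of relative positions with radius $R$.

*Step 1: schedule and cells.* For a positive integer $t=2^J(2k+1)$, define

$$R(t)=K\,2^{J+(k\bmod n)/n}.$$

This schedule has three properties for positive integers $s$ and $t$.

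- (R1) For each integer $j\ge0$, we have $R(t)\ge K2^j$ if and only if $2^j$ divides $t$.
- (R2) If $s\ne t$ and $R(s)=R(t)$, then $|s-t|>nR(t)/K$.
- (R3) If $R(s)\ne R(t)$, they differ by at least $\max\{R(s),R(t)\}/(2n)$.

Also $R(t)<2KH$ for $1\le t\le H$. We put $R(0)=3KH$.

For $R\ge K$, cut $\mathbb D_R$ along the circles of radii $R(1-\sigma/8)^i$, stopping at the first radius below $\sigma K/8$. Cut each ring into $\lceil16\pi/\sigma\rceil$ equal sectors. List the resulting *cells* by starting with the central disc and then going around each ring in turn from a fixed ray.

Consecutive cells touch, and their union has diameter at most $\sigma(K+|z|)$ for each of its points $z$. Every cell contains a disc with some centre $z$ and radius $\kappa(1+|z|)$, where $\kappa>0$ depends only on $n$.

*Step 2: a cloud that fills every cell.* For each $j\ge0$ with $2^j\le1+3KH$, take a cloud that holds the car with radius $\kappa2^j/2$ on $[0,H]$. Take its translates by the $O(\kappa^{-2})$ points of a $(\kappa2^j/2)$-net of $\mathbb D_{2^{j+1}}$. Together, these clouds put mass at least one in every cell of $\mathbb D_{R(t)}$ at every integer time $t\in[0,H]$. Their total mass is

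$$O\Big(\sum_j\big(1+2^{1-j}H/\kappa\big)^\gamma\Big)=O(H^\gamma).$$

Discard the members that start outside $\mathbb D_{R(0)}$, since they never enter $\mathbb D_{2KH}$. Duplicate some members so that the total mass is an integer $W=O(H^\gamma)$.

*Step 3: bundles.* At time zero, list the mass cell by cell and cut it into $W$ consecutive *bundles* of mass one.

At each later integer time $t\le H$, dissolve every bundle that has a member in $\mathbb D_{R(t)}$. Assign each freed member to the cell of $\mathbb D_{R(t)}$ that contains it. If it lies outside the disc, use its radial projection onto the boundary. List the freed mass cell by cell, and cut it into new bundles of mass one.

Every cell receives mass at least one, so each new bundle draws on at most two consecutive cells. Call a bundle born at time $t$ *narrow* if it then lies in $\mathbb D_{R(t)}$, and *wide* otherwise.

Suppose that a bundle is born at time $s$ and dissolved at time $t$, and that it has a member with $|z_x(t)|\le r$, where $r\ge K$. Then

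$$t-s\le4r/K.\tag{7}$$

Indeed, choose $j$ with $2r/K\le2^j<4r/K$, and let $t'$ be the last multiple of $2^j$ strictly before $t$. Then $|z_x(t')|\le r+2^{j+1}\le K2^j$. By (R1), either $t'=0$ or this member was freed at time $t'$. In both cases $s\ge t'$, which proves (7).

We next show, by induction on $t$, that

$$|z_x(t)|\le(1+9/K)R(t)\qquad\text{for every member $x$ freed at time }t.\tag{8}$$

Two consecutive cells of $\mathbb D_{R(t)}$ have a union of diameter at most $R(t)/K$. So (8) has the following consequence.

> **(W)** A wide bundle born at time $t$ then has diameter at most $19R(t)/K$, and lies within $9R(t)/K$ of the circle of radius $R(t)$.

To prove (8), write $R=R(t)$, and consider a bundle born at time $s$ and dissolved at time $t$. By (7), $t-s\le4R/K$.

If the bundle is narrow, its diameter was at most $3\sigma R\le R/K$ at birth and has grown by at most $8R/K$. It has a member in $\mathbb D_R$, so (8) holds.

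If it is wide, then $R(s)\ne R$ by (R2). By (W) at time $s$, its members are now within $17\max\{R(s),R\}/K$ of the circle of radius $R(s)$. By (R3), they all lie on the same side of the circle of radius $R$. One of them is in $\mathbb D_R$, so all of them are. This completes the induction.

*Step 4: chains.* At each regrouping, the masses of the intersections between dissolved and new bundles form a doubly stochastic matrix. Such a matrix is a convex combination of permutation matrices (Birkhoff, 1946). We can therefore match the dissolved bundles bijectively to new bundles that they intersect. These matchings link all the bundles into $W$ chains.

Fix a chain $B_0,B_1,\dots$ with birth times $0=t_0<t_1<\cdots$. Choose $x_0\in B_0$ and $x_i\in B_{i-1}\cap B_i$, and define

$$y_i=P_{x_i}(t_i),\qquad r_i=|y_i-E(t_i)|,\qquad\Delta_i=t_{i+1}-t_i .$$

The waypoint $y_i$ is known at time $t_i$. Let $D_i$ be the diameter of $B_i$ at birth. Since $x_i,x_{i+1}\in B_i$,

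$$|y_{i+1}-y_i|\le\mu\Delta_i+D_i.\tag{9}$$

Suppose that $B_i$ is narrow, and let $R_-=\min\{R(t_i),R(t_{i+1})\}$. By (R1), $\Delta_i\ge R_-/(2K)$. By (8) or the choice of $R(0)$, the member $x_{i+1}$ lies in $\mathbb D_{2R_-}$ at one of the times $t_i$ and $t_{i+1}$. Hence $|z_{x_{i+1}}(t_i)|\le5K\Delta_i$. Since $\Delta_i\ge1$, we obtain

$$D_i\le6\sigma K\Delta_i=\Delta_i/n.\tag{10}$$

Suppose instead that $B_i$ is wide, and put $R=R(t_i)$. If $k>i$ and no bundle strictly between $B_i$ and $B_k$ is wide, then (9), (10) and (W) give

$$|r_k-r_i|\le3(t_k-t_i)+19R/K.\tag{11}$$

If $B_k$ is also wide, we must have $t_k-t_i>nR/K$. Otherwise $R(t_k)\ne R$ by (R2), while (11) and (W) give

$$|R(t_k)-R|\le(3n+37)\max\{R(t_k),R\}/K,$$

contrary to (R3). So in this case $D_i\le19(t_k-t_i)/n$.

Whether or not $B_k$ is wide, (11) and (W) give $R\le2r_k+6(t_k-t_i)$, and hence $D_i\le r_k+(t_k-t_i)/n$.

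Now sum (9) over $a\le i<m$. Use (10) for the narrow bundles, and the first of the two bounds above for every wide bundle except the last. For the last wide bundle, use the second bound with $k=m$. The length of the polygon from $y_a$ to $y_m$ then satisfies

$$\mathcal L(a,m)\le(\mu+21/n)(t_m-t_a)+r_m.\tag{12}$$

*Step 5: pursuers.* Assign one pursuer to each chain. It starts at $y_0$ and follows the polygon at speed $\mu'$, waiting whenever it has reached the last known waypoint. All choices depend only on the past, so this is a strategy.

Fix $m\ge1$. Let $k\in\{1,\dots,m\}$ be the largest index for which the pursuer has reached $y_{k-1}$ by time $t_k$. It does not wait during $[t_k,t_m]$, so its distance from $y_m$ at time $t_m$ is at most

$$\mathcal L(k-1,m)-\mu'(t_m-t_k).$$

By (12), $r_k\le2r_m+2(t_m-t_k)$. Applying (7) with $r=K+r_k$ gives $\Delta_{k-1}\le4+8(r_m+t_m-t_k)/K$. Using (12) again, the distance from $y_m$ is at most

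$$\Big(\mu+\frac{21}n+\frac8K-\mu'\Big)(t_m-t_k)+4+2r_m\le4+2r_m .$$

At every integer time, some new bundle draws on the central cell, and its waypoint has $r_m\le\sigma K<1$. Its pursuer is then within distance $7$ of the car, and stays within distance $9$ for the next unit of time. Thus $W$ pursuers hold the car on $[0,H]$. ∎

### 3.4 Main Result

We can now combine the preceding lemmas.

**Theorem 6.** *There is a number $\mu_*$, independent of $\rho$ and $\omega$, with*

$$1/\sqrt2\le\mu_*\le1-5\cdot10^{-6},$$

*such that the following hold for all $\rho,\omega,T>0$.*

*(a) If $\mu_*<\mu<1$, then, with $C_\mu$ depending only on $\mu$,*

$$\frac{(1-\mu)T}{2\rho}\le N_\mu(T)\le C_\mu\Big(1+\frac T\rho\Big).$$

*(b) If $0<\mu<\mu_*$, then $N_\mu(T)\ge cT^{1+\delta}$, where $\delta>0$ depends only on $\mu$, and $c>0$ depends only on $\mu,\rho,\omega$.*

*(c) If $1-5\cdot10^{-6}\le\mu<1$, then*

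$$\max\Big\{1,\frac{(1-\mu)T}{2\rho}\Big\}\le N_\mu(T)\le190+133000\,\frac{(1-\mu)T}{\rho}.$$

**Proof.** The lower bounds in (a) and (c) follow from Lemma 1. The upper bound in (c) follows from (4) and Lemma 3, with $\tau=\max\{T,g_0\}$ and zero initial errors.

Let $\gamma(\mu)$ be the exponent (6) for $\rho=\omega=1$. It is nonincreasing in $\mu$ and at least one. Define

$$\mu_*=\inf\{\mu\in(0,1):\gamma(\mu)=1\}.$$

Lemma 2 and part (c) give the stated bounds on $\mu_*$.

If $\mu>\mu_*$, choose $\mu_1\in(\mu_*,\mu)$. By Lemma 4, the number $1$ is a cloud exponent for $\mu_1$. Lemma 5 then gives (a).

If $\mu<\mu_*$, put $\mu'=(\mu+\mu_*)/2$, so that $\gamma(\mu')>1$. For any $\rho$ and $\omega$, let $\tilde\gamma$ be the exponent (6) at speed $\mu$. Lemmas 4 and 5 show that $\gamma(\mu')\le\tilde\gamma$. Hence (b) holds with $\delta=(\gamma(\mu')-1)/2$. ∎

The theorem can be restated in terms of the escape time against the best team of $N$ pursuers, namely $T_N\triangleq\sup\{T:N_\mu(T)\le N\}$.

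**Corollary 7.** *Fix $\mu,\rho,\omega$, and let $N\to\infty$. If $\mu>\mu_*$, then $T_N=\Theta(N)$. If $\mu<\mu_*$, then $T_N=O(N^{1/(1+\delta)})$ for some $\delta>0$.*

**Proof.** Invert the bounds in Theorem 6(a) and (b). ∎

## 4. Geometric Interpretation

The relative velocity of a pursuer lies in the disc of radius $\mu$ centred at $-e$. A distant pursuer can therefore meet a straight-driving car only from a forward cone of half-angle $\arcsin\mu$, and it leaves through the opposite cone. A right-angle turn rotates these cones by $\pi/2$, and the old and new cones overlap only when $\mu\ge1/\sqrt2$. Below that ratio, the team needs a separate reserve at every scale. In Lemma 3, by contrast, the pursuers that are approaching or have passed the car also serve as the reserve.

Even very slow pursuers do much better than stationary ones. With $z=P-E$, consider the closed-form feedback law

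$$\dot P=-\mu e+2\mu\,\frac{|z|^2e-\langle e,z\rangle z}{1+|z|^2}.\tag{13}$$

Far from the car, this velocity tends to $\mu$ times the mirror image of $e$ in the perpendicular bisector of $P$ and $E$. Each pursuer thus imitates the car's reflection, at reduced speed.

**Corollary 8.** *For every $\mu\in(0,1)$ and $\gamma>2/(1+\mu)$, there is a constant $C$ such that $N_\mu(T)\le C(1+T/\rho)^\gamma$ for all $\rho,\omega,T>0$.*

**Proof.** The law (13) multiplies the component of $e$ along $z$ by $-\mu$, and the perpendicular component by $\mu(|z|^2-1)/(|z|^2+1)$. Its speed is therefore at most $\mu$.

Let $X=\dot P-e$ be the relative velocity field, and let $q(z)=(1+|z|^2)^{-\mu/(1+\mu)}$. Direct calculation gives

$$\operatorname{div}X=-\frac{2\mu\langle e,z\rangle}{1+|z|^2}=-\langle X,\nabla\log q\rangle .$$

Thus $\operatorname{div}(qX)=0$ for every heading, and the relative motion preserves the measure $q(z)\,dz$ whatever the car does.

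By scaling, take $\rho=1$. Start a cloud with density $q$ on the disc $|z|\le1+2T$. Since $|X|\le2$, it fills the unit disc with density $q$ throughout $[0,T]$, which gives mass at least $\pi/\sqrt2>1$ there. Its total mass is $O((1+T)^{2/(1+\mu)})$.

So $2/(1+\mu)$ is a cloud exponent for $\mu$. Apply this at a speed $\mu_1<\mu$ with $2/(1+\mu_1)\le\gamma$, and then use Lemma 5. ∎

## 5. Illustrative Application

Suppose that the car starts at the centre of a circular arena of radius $L\ge\rho$ and must stay inside it. The pursuers may leave the arena, and they must hold the car forever. Covering the arena with stationary sensors takes a number proportional to its area. Above the critical speed, a number proportional to its perimeter is enough.

**Corollary 9.** *If $\mu>\mu_*$, then $O(L/\rho)$ pursuers can hold the car in the arena for all time, with an implied constant depending only on $\mu$. If $\mu<\mu_*$ and $\rho,\omega$ are fixed, at least $cL^{1+\delta}$ pursuers are needed for large $L$, for some $c,\delta>0$.*

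**Proof.** Let $\mu_*<\mu_1<\mu$. At each time $kL$, for $k=0,1,\dots$, start a virtual team of speed $\mu_1$ that holds the car for time $2L$. By Theorem 6(a), it needs $m=O(L/\rho)$ members. We may assume that they start within $5L$ of the car, since any others never come within $\rho$ of it.

Place depots at a $(\mu-\mu_1)L$-net of the disc of radius $6L$ about the centre. Their number depends only on $\mu-\mu_1$. For each virtual pursuer, send a real one from the nearest depot. It copies the virtual velocity and uses its spare speed to close the gap, which takes time at most $L$.

These real pursuers hold the car on $[(k+1)L,(k+2)L]$, and they can be back at their depots by time $(k+4)L$. So $4m$ pursuers per depot suffice, together with $m$ more for the interval $[0,L]$.

For the lower bound, any control on $[0,L-2/\omega]$ can be continued inside the arena by circling. At least $N_\mu(L-2/\omega)$ pursuers are therefore needed, and Theorem 6(b) applies. ∎

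## 6. Conclusions and Future Work

A single critical speed ratio decides whether the manoeuvres of a Dubins car cost a surveillance team a constant factor or a power of the horizon. We have not found the exact value of $\mu_*$, and the constants behind our upper bound on it are not optimized. The growth at $\mu_*$, the exact exponents below it, and the game with turn-limited pursuers remain open.
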